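# Labels from one neuron create bad local minima in every underparameterized architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi and Bengio proved that the local minima of a type of ResNet are never worse than the best model that is linear in a fixed basis, whatever the data. This paper proves that no analytic architecture extends this guarantee to the smallest standard neural networks. Consider any real-analytic model with $p$ parameters and more inputs than outputs. Train it on noiseless labels produced by one hidden neuron per output, with a tanh, sigmoid, softplus, SiLU or GELU activation. For every continuous loss that vanishes exactly at correct predictions, bad local minima occur on an open set of training sets as soon as the number of scalar labels exceeds $p$. This threshold is exact. For the squared loss and one output, almost every parameter vector can be made a local minimum that is almost no better than a constant predictor, also with a ReLU teacher. Among activations that agree with a meromorphic function on some interval, only the rational functions admit an architecture without bad local minima.

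## 1. Introduction

A large neural network can usually represent everything that a small one can. It does not follow that training will find an equally good solution, because the objective is non-convex. Residual networks (ResNets) were designed with this difficulty in mind: adding layers should not make the trained model worse than a shallower one (He, Zhang, Ren, & Sun, 2016).

Most guarantees on local minima require linear activations (Kawaguchi, 2016), a network that grows with the sample size (Nguyen & Hein, 2017), or a special input distribution. Shamir (2018) and Kawaguchi and Bengio (2019) avoided all three requirements by comparing the local minima of a deep model with the global minimum of a simpler *baseline*. Their baseline consists of the models that are linear in a fixed basis. Later studies obtained related comparisons for networks with several residual blocks (Chen, Lee, Garudadri, & Rao, 2021; Yun, Sra, & Jadbabaie, 2019b).

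The baseline that motivated these studies, however, is a shallower *network*, whose features are learned. Kawaguchi and Bengio view an architecture as a "deepening" map applied to a baseline, and ask what this map preserves. This suggests the following question. *Is there any way to enlarge a shallow network so that all local minima of the larger model are as good as the best shallow network?* Counterexamples for particular architectures cannot answer it, since a new connection, gate or normalization might remove them.

This paper answers the question for all analytic architectures at once. The answer is negative even when the baseline has one hidden neuron and produces the labels without noise. To exclude bad local minima on $m$ such examples, an architecture needs as many parameters as a linear model needs to memorize $m$ arbitrary labels (Theorem 1 and Corollary 1). The local minima can be almost as poor as a constant predictor (Theorem 2). They are separated from better solutions by a rise in the loss, and they survive small weight decay (Proposition 2). Finally, the obstruction is algebraic: it disappears for rational activations, even when the baseline is deep (Theorem 3).

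## 2. Preliminaries

Throughout, "analytic" means real analytic, and "almost every" refers to Lebesgue measure. We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

### 2.1. Model

Let $\mathcal X\subseteq\mathbb R^{d_x}$ and $\Theta\subseteq\mathbb R^p$ be nonempty connected open sets. An *architecture* is an analytic map

$$h:\mathcal X\times\Theta\to\mathbb R^{d_y}$$

that is not constant in $\theta$ and whose input Jacobian $\partial_xh$ has rank $d_y$ at some point. For one output, the rank condition says only that $h$ depends on its input. We write $h_\theta=h(\cdot,\theta)$.

Given a continuous activation $\sigma:\mathbb R\to\mathbb R$, a *teacher* is a network $g=g_\beta$ with one hidden neuron per output:

$$g_\beta(x)_j=a_j\,\sigma(w_j^\top x+b_j)+c_j,\qquad j=1,\dots,d_y. \tag{1}$$

Here $\beta=(a_j,w_j,b_j,c_j)_j$ is unconstrained. The teachers form the baseline.

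**Remark 1** (*On the architectures covered*). There is no assumption on depth, width, connectivity or weight sharing. ResNets, convolutional networks and Transformers with analytic activations are covered, as are softmax attention and layer normalization with a positive stabilizing constant.

**Remark 2** (*On non-differentiable architectures*). A network with ReLUs or max-pooling is analytic on a small box $\mathcal X\times\Theta$ on which no unit switches. The results apply to each such box that satisfies the conditions above. A local minimum in the box is a local minimum of the unrestricted problem. Statements about paths then refer only to paths in the box.

### 2.2. Optimization problem

Given a teacher $g$ and a compactly supported probability measure $\mu$ on $\mathcal X$, we consider

$$\underset{\theta\in\Theta}{\text{minimize}}\quad L(\theta):=\mathbb E_{x\sim\mu}\big[\ell(h(x,\theta),g(x))\big]. \tag{2}$$

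A *training set* is a tuple $X=(x_1,\dots,x_m)\in\mathcal X^m$ with labels $g(x_i)$. We write $L_X$ for the objective with the empirical measure $\mu=\frac1m\sum_i\delta_{x_i}$.

Our losses vanish at correct predictions, so the global minimum value of the baseline is zero. Following Kawaguchi and Bengio (2019), we call a local minimum *bad* if its value exceeds that of the baseline, which here means $L(\theta)>0$. If the architecture can represent the teacher, a bad local minimum is also not a global minimum.

A local minimum $\theta$ is *strict up to symmetry* if every $\theta'$ in some neighborhood of $\theta$ satisfies $L(\theta')>L(\theta)$ or $h_{\theta'}=h_\theta$.

### 2.3. Background

Kawaguchi and Bengio (2019) studied the ResNet $W(x+Vz(x,\zeta))$, where $z(x,\zeta)\in\mathbb R^{d_z}$ is an arbitrary residual function with parameters $\zeta$, and $x$ may be any fixed feature vector. They assumed the following.

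**PA1.** $d_y\le\min(d_x,d_z)$.

**PA2.** The loss is convex and differentiable in the prediction.

**Proposition 1** (*Kawaguchi & Bengio, 2019*). *Under PA1 and PA2, on every finite dataset, every local minimum of the training loss of this ResNet has value at most $\inf_R\frac1m\sum_i\ell(Rx_i,y_i)$.*

Many counterexamples are known for particular architectures. Safran and Shamir (2018) treated two-layer ReLU networks with Gaussian inputs and teachers with at least six neurons. Yun, Sra, and Jadbabaie (2019a) and He, Wang, and Tao (2020) treated piecewise linear activations. Venturi, Bandeira, and Bruna (2019) treated one-hidden-layer networks of any width. Ding, Li, and Sun (2019) treated smooth feedforward networks of any depth, with labels constructed for the purpose.

The closest general result is due to Christof (2021). For conic approximation schemes with an expressiveness property and $p+1<md_y$, every point of differentiability is a saddle point *or* a spurious local minimum for suitable labels. He also obtains spurious local minima under additional structure, such as a locally linear parameterization. The present paper obtains local minima without such structure. Moreover, the labels cannot be chosen freely, since they must come from the teacher in Eq. (1).

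Computational hardness does not answer our question, because benign landscapes can coexist with hardness (Furman, Wäldchen, Bei, & Hodgkinson, 2026). The constructions that eliminate bad local minima by adding a neuron (Kawaguchi & Kaelbling, 2020; Liang, Sun, Lee, & Srikant, 2018) also add a penalty, so they are not of the form (2). Remark 3 addresses them.

## 3. Main results

Section 3.1 determines when bad local minima appear, for an arbitrary loss and any number of outputs. Section 3.2 determines how poor they can be, and which activations avoid them, for the squared loss.

### 3.1. Result for arbitrary architecture and arbitrary loss

**Assumption A1.** The dimensions satisfy $d_y<d_x$.

**Assumption A2.** The loss is continuous and nonnegative, and $\ell(\hat y,y)=0$ if and only if $\hat y=y$.

**Assumption A3.** The activation $\sigma$ is analytic on $\mathbb R$, and no nonzero polynomial $P$ satisfies $P(s,\sigma(s))=0$ for all $s$.

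Assumption A2 covers the squared, absolute and Huber losses. Assumption A3 covers sigmoid, tanh, softplus, SiLU and GELU. Indeed, each of these approaches a limit $\sigma_-$ as $s\to-\infty$, faster than any power of $|s|$ and without attaining it. Expand a supposed $P(s,t)$ in powers of $t-\sigma_-$ and divide by the lowest power that occurs. The coefficient of that power is then a nonzero polynomial in $s$ that tends to zero, which is impossible.

We say that a teacher $g$ *meets* $h_\theta$ if $g(x)=h_\theta(x)$ for some $x\in\mathcal X$. For one output, this fails only if one function lies above the other everywhere.

**Theorem 1.** *Let Assumptions A1–A3 hold, and let $h$ be any architecture with*

$$p<m\,d_y.$$

*For almost every $\theta\in\Theta$, the teachers that meet $h_\theta$ include a nonempty open set, and almost every teacher that meets $h_\theta$ has the following properties.*

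*(i) For every neighborhood $U$ of $\theta$, there is a nonempty open set of training sets $X\in\mathcal X^m$ for which $L_X$ has a bad local minimum in $U$.*

*(ii) For the squared loss, there are $m$ distinct inputs for which $\theta$ itself is a bad local minimum. If $m\ge p$, it is strict up to symmetry.*

Both the parameter and the teacher are generic. The local minima therefore do not rely on dead units, duplicated units or extreme teacher weights. The parameter count cannot be improved.

**Corollary 1.** *Let Assumptions A1 and A3 hold, let $\ell$ be the squared loss, and draw $x_1,\dots,x_m$ independently from a positive density on $\mathcal X$.*

*(i) For every architecture with $p<md_y$, there is a set of teachers of positive measure, for each of which $L_X$ has a bad local minimum with positive probability. If every output has an unconstrained trainable bias, this holds for almost every teacher.*

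*(ii) Some architecture with $p=md_y$ has, with probability one, no bad local minimum for any teacher.*

**Remark 3** (*On redesigning the objective*). Suppose that $m>p$ and that the $p$ functions $\partial_{\theta_k}h(\cdot,\theta)$ are linearly independent at some $\theta$. Then Theorem 1(i) holds for every continuous objective $\mathcal L(X,\theta,\pi)\ge0$, with an auxiliary parameter $\pi$ in a compact set, such that $\min_\pi\mathcal L=0$ exactly when $h_\theta$ fits the training set. For these architectures, the constructions with an added neuron therefore need their auxiliary parameters to be unbounded. This agrees with the failure mode described by Kawaguchi and Kaelbling (2020).

### 3.2. Results for squared loss

The loss at the local minima of Theorem 1 may be small. We next show that it can be almost as large as that of the best constant. This subsection replaces Assumptions A2 and A3 by the following.

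**Assumption B1.** There is one output, and $\ell(\hat y,y)=(\hat y-y)^2$.

**Assumption B2.** The activation has a finite limit at $-\infty$. As $s\to+\infty$, either it has a different finite limit or $\sigma(s)/s\to1$.

Assumption B2 covers the five activations listed above, as well as ReLU and ELU.

**Theorem 2.** *Let Assumptions A1, B1 and B2 hold, and let $h$ be any architecture. For almost every $\theta\in\Theta$ and every $\delta\in(0,1)$, there are a teacher $g$ and a probability measure $\mu$ on at most $p^2+3p+6$ inputs such that $\theta$ is a local minimum, strict up to symmetry, and*

$$L(\theta)>(1-\delta)\underbrace{\operatorname{Var}_\mu(g)}_{\substack{\text{loss of the best}\\ \text{constant predictor}}}>0. \tag{3}$$

This applies to the ResNets of Proposition 1 with any analytic residual function. Their local minima always match the best linear model. Yet a local minimum can explain an arbitrarily small fraction of the variance of labels that one neuron fits exactly.

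The last theorem identifies the exceptions.

**Theorem 3.** *Let Assumptions A1 and B1 hold, and let $\mathcal X$ be bounded. Suppose that the continuous activation $\sigma$ agrees, on some nonempty open interval, with a function that is meromorphic on $\mathbb C$. Then the following are equivalent.*

*(i) Some architecture has no bad local minimum on any training set labeled by a teacher of the form (1).*

*(ii) The activation $\sigma$ is a rational function.*

*(iii) For every depth and width, some architecture represents all feedforward $\sigma$-networks of that size, and has no critical point with positive loss on any training set labeled by such a network.*

The hypothesis covers every piecewise polynomial activation, as well as ELU, softsign, sigmoid, tanh, SiLU, GELU and sine. Within this class there is no intermediate case. Either networks of every fixed size can serve as a baseline, or not even one neuron can.

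## 4. Proof idea and additional results

This section states the lemmas and outlines the argument. Complete proofs are in the Appendix.

Let $F(X,\theta)=(h(x_i,\theta))_{i\le m}\in\mathbb R^{md_y}$ be the vector of predictions. Let $r_m$ be the largest rank of $\partial_\theta F$ on $\mathcal X^m\times\Theta$, and let $r=\max_mr_m\le p$. Any $r$ independent rows involve at most $p$ inputs, so $r_m=r$ for $m\ge p$.

Fix $r$ scalar predictions, at fixed inputs, whose gradients are independent at some parameter. They define an analytic map $q:\Theta\to\mathbb R^r$. Let $\Theta_0$ be the set of $\theta$ satisfying three conditions:

- for every $m$, the rank $r_m$ is attained at $(X,\theta)$ for some $X$;
- $\partial_xh(x,\theta)$ has rank $d_y$ for some $x$;
- $q(\theta)$ is a regular value of $q$.

Theorems 1 and 2 will be proved for every $\theta\in\Theta_0$.

**Lemma 1** (*Generic parameters*). *The complement of $\Theta_0$ is null. Near every point at which $Dq$ has rank $r$, there are analytic coordinates $(q,\vartheta)$, ranging over a product of balls, in which $h(x,\cdot)$ depends only on $q$ for every $x$.*

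**Lemma 2** (*Magnification*). *Let $\mathcal V$ be an $N$-dimensional space of analytic functions on a connected open set containing $x_0$, and let $B$ be an invertible matrix. There are a basis $\xi_1,\dots,\xi_N$ of $\mathcal V$, integers $n_k\ge0$, and linearly independent polynomials $P_1,\dots,P_N$ such that*

$$\xi_k^\epsilon(u):=\epsilon^{-n_k}\xi_k(x_0+\epsilon Bu)\longrightarrow P_k(u)\qquad(\epsilon\to0),$$

*uniformly for $u$ in compact sets.*

A point $x$ is a *transversal crossing* of two maps $f,g:\mathcal X\to\mathbb R^{d_y}$ if $f(x)=g(x)$ and $D(f-g)(x)$ has rank $d_y$.

**Lemma 3** (*Crossing sets*). *Let Assumptions A1 and A3 hold. Let $f=h_\theta$ with $\theta\in\Theta_0$, and let $\mathcal V$ be a finite-dimensional space of analytic functions on $\mathcal X$. Then the set $Z_\beta=\{x:f(x)=g_\beta(x)\}$ is nonempty for all $\beta$ in some nonempty open set. For almost every $\beta$ with $Z_\beta\neq\emptyset$, all points of $Z_\beta$ are transversal crossings, and no nonzero function in $\mathcal V$ vanishes on $Z_\beta$.*

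**Lemma 4** (*Perturbing an exact fit*). *Let Assumption A2 hold, let $g$ be analytic, and let $p<md_y$. Suppose that $\bar X$ consists of $m$ distinct transversal crossings of $h_\theta$ and $g$, and that $\partial_\theta F(\bar X,\theta)$ has rank $r_m$. Then conclusions (i) and (ii) of Theorem 1 hold for $\theta$ and $g$.*

The next lemma reduces Theorems 2 and 3 to the following inequality for a polynomial $P$ and a number $\kappa\ge0$:

$$P(s,t)\,(t-\sigma(s))+\kappa\big[t^2-\delta(t-\sigma(s))^2\big]\ge0\qquad\text{for all }(s,t)\in\mathbb R^2. \tag{4}$$

**Lemma 5** (*Polynomial alternative*). *Let Assumptions A1 and B1 hold, and let $\theta\in\Theta_0$ and $\delta\in(0,1)$.*

*(a) Suppose that (4) has no solution with $P\ne0$ and $\kappa=0$. Then there are a teacher and a probability measure on at most $p^2+3p+6$ inputs for which $\theta$ is a bad local minimum, strict up to symmetry.*

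*(b) If the only solution of (4) is $(P,\kappa)=(0,0)$, they can be chosen so that (3) also holds.*

The local minima obtained in this way are stable.

**Proposition 2** (*Stability*). *Let Assumption A2 hold, and let $\theta\in\Theta_0$ be a local minimum of $L$ that is strict up to symmetry.*

*(i) All points in the connected component of $\{L\le L(\theta)\}$ containing $\theta$ compute the function $h_\theta$. Hence every path from $\theta$ to a lower loss passes through a higher loss.*

*(ii) Fix a neighborhood $U$ of $\theta$, a number $\varepsilon>0$, and a compact set $K\subset\mathcal X$ containing the support of $\mu$. Every probability measure on $K$ that is close enough to $\mu$ in the weak topology gives a local minimum in $U$ with value within $\varepsilon$ of $L(\theta)$.*

*(iii) If $\Theta=\mathbb R^p$, then for all small $\lambda>0$ the objective $L+\lambda\|\cdot\|_2^2$ has a local minimum $\theta_\lambda$, and $L(\theta_\lambda)\to L(\theta)$ as $\lambda\to0$.*

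By part (ii), inequality (3) also holds at a local minimum for an ordinary training set with distinct inputs. It holds as well for a smooth input density, and almost surely for all sufficiently large samples from that density.

### 4.1. Proof overview of lemmas

On the crossing set, the labels of the teacher are also the predictions of $h_\theta$. Lemma 3 implies that inputs on this set constrain the parameters as strongly as arbitrary inputs do. To prove it, we magnify the architecture near one input. The function $h_\theta$ becomes linear, and its derivatives in $\theta$ become polynomials. The teacher can be rescaled to keep its shape, so the crossing set becomes the graph of $\sigma$, on which no nonzero polynomial vanishes. Analyticity transfers the conclusion from this rescaled teacher to almost every teacher.

The architecture thus has an exact fit that is isolated up to directions that leave the predictions unchanged. With more labels than parameters, a small movement of the inputs destroys the exact fit but leaves a local minimum. This is Lemma 4. Lemma 5 uses the same magnification, and weights the inputs so that the residual is orthogonal to the first and second derivatives of the model. Controlling these derivatives through the residual is also the method of Ding et al. (2019), who do so by choosing the labels.

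### 4.2. Proof overview of theorems

Theorem 1 follows by applying Lemma 3 to a minor of the Jacobian and then using Lemma 4. Theorem 2 follows by showing that (4) has only the zero solution. For ReLU-like activations, this uses the argument of Minsky and Papert (1969) that a polynomial cannot change sign along only half of a line. For Theorem 3, a solution of (4) with $\kappa=0$ forces $\sigma$ to be rational. The converse uses the classical fact that a quotient of polynomials varies monotonically along segments of coefficients (see Braess, 1986).

## 5. Conclusion

This paper showed that the guarantee of Kawaguchi and Bengio cannot be extended from basis-function models to standard shallow networks by any analytic architecture. One neuron and noiseless labels already force bad local minima, and excluding them requires one parameter per scalar label.

These are worst-case results. The inputs depend on the architecture, the probability in Corollary 1 may be small, and Theorem 2 uses clustered inputs and a steep teacher. They do not show that training usually fails. They show that a guarantee about *all* local minima, against such a baseline and with fewer parameters than labels, must use assumptions on the inputs or allow a positive probability of failure.

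## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** The first two conditions defining $\Theta_0$ fail only within a countable union of zero sets of nonzero analytic functions. The set where $Dq$ has rank less than $r$ is null for the same reason. Elsewhere $q$ is a submersion, so preimages of null sets are null. By Sard's theorem, the third condition also holds almost everywhere.

Near a point where $Dq$ has rank $r$, complete $q$ to analytic coordinates $(q,\vartheta)$ on a product of balls. If $\partial_\vartheta h(x,\cdot)$ were nonzero somewhere, adding the input $x$ would give a Jacobian of rank at least $r+1$. Hence $h(x,\cdot)$ depends only on $q$. □

**Proof of Lemma 2.** Let $\mathcal V_n\subseteq\mathcal V$ consist of the functions whose Taylor series at $x_0$ has no terms of degree less than $n$. These subspaces decrease and have zero intersection, so they are eventually zero. For each $n$, choose a basis of a complement of $\mathcal V_{n+1}$ in $\mathcal V_n$. Together these form a basis of $\mathcal V$. The lowest-degree homogeneous Taylor terms are independent within each degree, and hence are independent altogether. Composing them with $B$ gives the polynomials $P_k$, and Taylor's theorem gives the convergence. □

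Two further facts are used below. First, finitely many functions are linearly independent if and only if some square matrix of their values is nonsingular. Independence therefore persists near a pointwise limit that is independent.

Second, let $f=h_\theta$ with $\theta\in\Theta_0$, and choose $x_0$ at which $Df$ has rank $d_y$. By Assumption A1, we can write $u=(s,t,v)\in\mathbb R\times\mathbb R^{d_y}\times\mathbb R^{d_x-d_y-1}$ and choose an invertible $B$ with $Df(x_0)Bu=t$. With $x=x_0+\epsilon Bu$, the function

$$f_\epsilon(u):=\frac{f(x)-f(x_0)}{\epsilon} \tag{A.1}$$

extends analytically in $(u,\epsilon)$ to $\epsilon=0$, and $f_0(u)=t$.

**Proof of Lemma 3.** Write $\beta=(\gamma,c)$, where $c$ is the vector of output biases. Set $\rho_\gamma=f-g_{(\gamma,0)}$ and $J=D\rho_\gamma(x)$, so that $Z_\beta=\rho_\gamma^{-1}(c)$. Call a pair $(\gamma,x)$ *determining* if $J$ has rank $d_y$ and no nonzero function in $\mathcal V$ vanishes near $x$ on the level set of $\rho_\gamma$ through $x$.

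Apply Lemma 2 to $\mathcal V$ with the $x_0$ and $B$ of Eq. (A.1). Let $D_0$ bound the degrees of the resulting polynomials $P_1,\dots,P_N$.

*Step 1: there are $\omega_1,\dots,\omega_{d_y}$ such that the functions*

$$s^{k_0}\,\sigma(\omega_1s)^{k_1}\cdots\sigma(\omega_{d_y}s)^{k_{d_y}},\qquad 0\le k_0,\dots,k_{d_y}\le D_0, \tag{A.2}$$

*are linearly independent.* We add one factor at a time, starting from the powers of $s$. Let $\mathcal W$ be the span of the functions obtained so far. Lemma 2, applied on $\mathbb R$ at zero, gives a basis $\varphi_l$ of $\mathcal W$ such that nonzero multiples of $\varphi_l(\epsilon s)$ converge to independent polynomials $Q_l(s)$.

By Assumption A3, the functions $Q_l(s)\sigma(s)^k$ with $0\le k\le D_0$ are independent. Hence so are the functions $\varphi_l(\epsilon s)\sigma(s)^k$ for small $\epsilon>0$. Taking $1/\epsilon$ as the next frequency completes the induction. By analyticity, the functions (A.2) are independent on every open interval.

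*Step 2: one determining pair exists.* Let $\Sigma(s)=(\sigma(\omega_js))_{j\le d_y}$. For $\epsilon>0$, the coordinate $s$ is an affine function of $x$, so

$$g(x)=f(x_0)+\epsilon\,\Sigma(s)$$

is a teacher. Its crossings with $f$ are the solutions of $f_\epsilon(u)=\Sigma(s)$. At $\epsilon=0$ this equation reads $t=\Sigma(s)$. By the implicit function theorem, the solutions include an analytic graph $M_\epsilon=\{t=\tau(s,v,\epsilon)\}$ over a fixed ball of $(s,v)$, with $\tau(s,v,0)=\Sigma(s)$. For small $\epsilon>0$, its points are transversal crossings. Transversal crossings persist when $\beta$ is perturbed, which proves the first claim of the lemma.

By Step 1, no nonzero polynomial of degree at most $D_0$ vanishes on $M_0$. Thus there are $u_1,\dots,u_N\in M_0$ with $\det(P_k(u_i))\ne0$. For small $\epsilon$, the points $u_i^\epsilon\in M_\epsilon$ with the same coordinates $(s,v)$ satisfy $\det(\xi_k^\epsilon(u_i^\epsilon))\ne0$. So no nonzero function in $\mathcal V$ vanishes on $x_0+\epsilon BM_\epsilon$. This set is a connected analytic manifold, so none vanishes on a nonempty open part of it. Each of its points therefore gives a determining pair.

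*Step 3: almost every pair is determining.* The columns of

$$\det(JJ^\top)\,I-J^\top\operatorname{adj}(JJ^\top)\,J$$

are vector fields in $x$ that depend analytically on $(\gamma,x)$. Where $J$ has rank $d_y$, they span the tangent space $\ker J$ of the level set. At such a point, an analytic function vanishes locally on the level set if and only if its value and all its iterated derivatives along these fields vanish.

Let $\xi=(\xi_1,\dots,\xi_N)$. It follows that a pair with $\det(JJ^\top)\ne0$ is determining if and only if $\xi$ and its iterated derivatives span $\mathbb R^N$. Choose $N$ of these vectors that are independent at the pair found in Step 2. Their determinant, multiplied by $\det(JJ^\top)$, is a nonzero analytic function of $(\gamma,x)$. Every pair outside its null zero set $\mathcal N$ is determining.

*Step 4: conclusion.* The fiber of the map $(\gamma,x)\mapsto(\gamma,\rho_\gamma(x))$ over $\beta$ is $\{\gamma\}\times Z_\beta$. By Sard's theorem, almost every $\beta$ is a regular value, and then all crossings are transversal. By the coarea formula, for almost every $\beta$ the fiber meets $\mathcal N$ in a set of zero $(d_x-d_y)$-dimensional measure. For such $\beta$, a nonempty fiber is a manifold of dimension $d_x-d_y$, so it contains a determining pair. Hence no nonzero function in $\mathcal V$ vanishes on $Z_\beta$. □

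**Proof of Lemma 4.** Let $G(X)=(g(x_i))_{i\le m}$ be the vector of labels. By transversality, the residual

$$E(X):=F(X,\theta)-G(X)$$

vanishes at $\bar X$ and has a surjective derivative there.

Split $F=(F_1,F_2)$, where $F_1$ consists of $r_m$ coordinates whose gradients in $\theta$ are independent at $(\bar X,\theta)$. Split $G$ and $E$ in the same way. The second block is nonempty because $r_m\le p<md_y$.

Complete $X$ and $\eta:=F_1(X,\theta')$ to analytic coordinates $(X,\eta,\vartheta)$ near $(\bar X,\theta)$. Let these range over a product of balls that corresponds to a subset of $\mathcal X^m\times U$. Since the rank of $\partial_\theta F$ cannot exceed $r_m$, the block $F_2$ does not depend on $\vartheta$. Thus

$$F=(\eta,\Psi(X,\eta)),\qquad L_X(\theta')=\tilde L(X,\eta),$$

with $\Psi$ analytic and $\tilde L$ continuous.

*Conclusion (i).* By Assumption A2, $\tilde L(\bar X,\cdot)$ vanishes only at $\bar\eta=G_1(\bar X)$. Fix a small closed ball centered at $\bar\eta$. For $X$ near $\bar X$, the value $\tilde L(X,\bar\eta)$ is less than every value of $\tilde L(X,\cdot)$ on the boundary of the ball. The minimum over the ball is therefore attained in its interior, which gives a local minimum of $L_X$ in $U$. Its value can be zero only if

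$$\chi(X):=\Psi(X,G_1(X))-G_2(X)=0.$$

Since $E$ is a submersion at $\bar X$, there are $X$ arbitrarily close to $\bar X$ with $E_1(X)=0$ and $E_2(X)\ne0$. For these, $\chi(X)=E_2(X)\ne0$. The condition $\chi\ne0$ is open, which proves (i).

*Conclusion (ii).* Fix a unit vector $e$ in the second block, and let $\nu(X)=(-(\partial_\eta\Psi)^\top e,\ e)$, evaluated at $\eta=F_1(X,\theta)$. This vector is nonzero and orthogonal to the range of $\partial_\eta F$. By the implicit function theorem, the equation

$$E(X)=\epsilon\,\nu(X)$$

has solutions $X_\epsilon\to\bar X$ as $\epsilon\to0$. For $\epsilon\ne0$, the point $\eta_\epsilon=F_1(X_\epsilon,\theta)$ is a critical point of $\tilde L(X_\epsilon,\cdot)$ with positive value.

At $(\bar X,\bar\eta)$ the residual is zero, so the Hessian of $\tilde L$ in $\eta$ is

$$\tfrac2m\big(I+(\partial_\eta\Psi)^\top\partial_\eta\Psi\big)\succ0.$$

By continuity, $\eta_\epsilon$ is a strict local minimum for small $\epsilon$. Hence $\theta$ is a bad local minimum of $L_{X_\epsilon}$, and the inputs in $X_\epsilon$ are distinct. If $m\ge p$, then $r_m=r$, and the argument of Lemma 1 shows that $h_{\theta'}$ does not depend on $\vartheta$. The local minimum is then strict up to symmetry. □

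**Proof of Lemma 5.** We first prove (b). Let $f=h_\theta$. Let $\mathcal V$ be spanned by $1$, $f$, and all first and second partial derivatives of $h$ in the parameters, evaluated at $\theta$. Its dimension satisfies $N\le2+p+p(p+1)/2$.

Apply Lemma 2 in the coordinates of Eq. (A.1), and take the teacher $g(x)=f(x_0)+\epsilon\sigma(s)$. Then $f-g=\epsilon e_\epsilon$, where $e_\epsilon(u)=f_\epsilon(u)-\sigma(s)$. With $\xi_k^0=P_k$, define

$$V_\epsilon(u)=\big(e_\epsilon\xi_1^\epsilon,\ \dots,\ e_\epsilon\xi_N^\epsilon,\ f_\epsilon^2-\delta e_\epsilon^2\big)(u)\in\mathbb R^{N+1}.$$

For every unit vector $(\alpha,\kappa)\in\mathbb R^N\times[0,\infty)$, some $u$ satisfies $(\alpha,\kappa)^\top V_0(u)<0$. Otherwise, we could fix $v$ so that $\sum_k\alpha_kP_k(\cdot,\cdot,v)$ is nonzero if $\alpha\neq0$, and obtain a nonzero solution of (4).

These unit vectors form a compact set. Hence there is a finite set $S$ such that, for all small $\epsilon$,

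$$\min_{u\in S}(\alpha,\kappa)^\top V_\epsilon(u)<0\qquad\text{for every unit vector with }\kappa\ge0.$$

Fix such an $\epsilon>0$, small enough that $x_0+\epsilon BS\subset\mathcal X$.

No nonzero linear functional is nonnegative on all the vectors $V_\epsilon(u)$, $u\in S$, and on $(0,\dots,0,1)$. These vectors therefore generate $\mathbb R^{N+1}$ as a convex cone. Every set that positively spans $\mathbb R^n$ has a subset of at most $2n$ elements that does so (Davis, 1954). We may thus assume $|S|\le2N+2\le p^2+3p+6$.

The negative of the sum of the generators is a nonnegative combination of them. So some combination of all the generators, with strictly positive coefficients, is zero. Normalize the coefficients of the $V_\epsilon(u)$ to obtain a probability measure $\mu$ on $x_0+\epsilon BS$. The coordinates of this relation give

$$\mathbb E_\mu[(f-g)\varphi]=0\quad\text{for all }\varphi\in\mathcal V,\qquad \mathbb E_\mu[(f-f(x_0))^2]<\delta L(\theta). \tag{A.3}$$

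The first $N$ coordinates of the vectors $V_\epsilon(u)$ span $\mathbb R^N$. Hence no nonzero function in $\mathcal V$ vanishes on the support of $\mu$, and $L(\theta)>0$.

By the first part of (A.3),

$$\nabla L(\theta)=0,\qquad \nabla^2L(\theta)=2\,\mathbb E_\mu[\nabla_\theta h\,\nabla_\theta h^\top].$$

The first derivatives of $h$ span an $r$-dimensional subspace of $\mathcal V$, so this positive semidefinite matrix has rank $r$. By Lemma 1, $L=\tilde L\circ q$ near $\theta$, with $q$ a submersion. Thus $\tilde L$ has zero gradient and a positive definite Hessian at $q(\theta)$. It follows that $\theta$ is a local minimum, strict up to symmetry.

Finally, $f-g$ is orthogonal to $1$ and $f$, so

$$\operatorname{Var}_\mu(g)=\operatorname{Var}_\mu(f)+L(\theta)<(1+\delta)L(\theta).$$

This gives (3). For (a), delete the last coordinate of $V_\epsilon$ and the generator $(0,\dots,0,1)$. The same argument gives everything except the second part of (A.3) and the variance bound. □

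## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** Fix $\theta\in\Theta_0$. Let $\mathcal V$ be spanned by all products of at most $d_y$ entries of $\partial_\theta h(\cdot,\theta)$, including the empty product. By Lemma 3, it suffices to consider a teacher whose crossing set $Z$ is nonempty, consists of transversal crossings, and is not contained in the zero set of any nonzero function in $\mathcal V$.

Since $\theta\in\Theta_0$, some $r_m\times r_m$ minor $\Delta(X)$ of $\partial_\theta F(X,\theta)$ is nonzero at some $X$. Each input contributes at most $d_y$ rows to this minor. So $\Delta$ belongs to $\mathcal V$ as a function of any one input, with the others fixed. We can therefore replace the inputs, one at a time, by points of $Z$ while keeping $\Delta\ne0$.

The set $Z$ is a manifold of dimension $d_x-d_y\ge1$, so a small perturbation within $Z$ makes these points distinct. Lemma 4 now applies. □

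**Proof of Remark 3.** The hypotheses give $r_m=p$, so there is no coordinate $\vartheta$ in the proof of Lemma 4. The proof of conclusion (i) uses only the continuity, nonnegativity and zero set of $\tilde L$. It therefore applies to $\min_\pi\mathcal L$. A local minimum of this function, together with a minimizing $\pi$, is a local minimum of $\mathcal L$. □

**Proof of Corollary 1.** Nonempty open sets of training sets have positive probability, so Theorem 1 gives the first claim of (i).

For the second claim, let $\mathcal K$ be the set of pairs $(\theta,\beta)$ that have a transversal crossing. Let $\mathcal G\subseteq\mathcal K$ be the set of pairs that satisfy the hypotheses of Lemma 4 for some $\bar X$. Both sets are open by the implicit function theorem. The proof of Theorem 1 and Fubini's theorem show that $\mathcal K\setminus\mathcal G$ is null.

Choose $(x_0,\theta_0)$ at which $\partial_xh$ has rank $d_y$. Then $D(h_{\theta_0}-g_\beta)(x_0)$ has rank $d_y$ when all $a_j$ are zero, and hence for almost every $\beta$. Adjusting the output biases of $h$ turns $x_0$ into a transversal crossing. Thus, for almost every $\beta$, the section of $\mathcal K$ at $\beta$ is nonempty and open, while the section of $\mathcal K\setminus\mathcal G$ is null. So the section of $\mathcal G$ is nonempty, and Lemma 4 applies.

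For (ii), take $h(x,\theta)_j=\sum_{k=1}^m\theta_{jk}(x^{(j)})^k$, where $x^{(j)}$ is the $j$th coordinate of $x$. With probability one, the corresponding Vandermonde matrices are invertible. The objective is then a convex quadratic with minimum value zero. □

**Proof of Proposition 2.** Let $C$ be the connected component of $\{\theta':h_{\theta'}=h_\theta\}$ that contains $\theta$. It is closed in $\Theta$. Each $\theta'\in C$ satisfies $q(\theta')=q(\theta)$, which is a regular value of $q$. By Lemma 1, $L=\tilde L_{\theta'}\circ q$ near $\theta'$.

Since submersions are open maps, the germ of $\tilde L_{\theta'}$ at $q(\theta)$ is uniquely determined, and it is locally constant as a function of $\theta'\in C$. It is therefore the same at all points of $C$. By hypothesis, this germ has a strict local minimum at $q(\theta)$. In each chart of Lemma 1 around a point of $C$, the slice $\{q=q(\theta)\}$ is connected and computes $h_\theta$, so it lies in $C$. Hence there is an open set $O\supseteq C$ with

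$$L>L(\theta)\quad\text{on }O\setminus C. \tag{B.1}$$

So $C$ is both open and closed in $\{L\le L(\theta)\}$, which proves (i).

For (ii), work in a chart of Lemma 1 inside $U$. Take a closed ball in the coordinate $q$ on which $q(\theta)$ is the unique minimizer. The integrand in Eq. (2) is uniformly continuous on the product of $K$ and this ball. Weak convergence of measures on $K$ therefore implies uniform convergence of the objectives on the ball. For measures close enough to $\mu$, the minimum over the ball is attained in its interior and is within $\varepsilon$ of $L(\theta)$.

For (iii), the set $C_0=\{\theta'\in C:\|\theta'\|_2\le\|\theta\|_2\}$ is compact. Choose a compact neighborhood $C_1\subset O$ of $C_0$, and let $\theta_\lambda$ minimize $L+\lambda\|\cdot\|_2^2$ on $C_1$. Comparing with $\theta$ and using (B.1) gives

$$\|\theta_\lambda\|_2\le\|\theta\|_2,\qquad L(\theta)\le L(\theta_\lambda)\le L(\theta)+\lambda\|\theta\|_2^2.$$

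Every limit point of $\theta_\lambda$ as $\lambda\to0$ thus lies in $C_0$. For small $\lambda$, the point $\theta_\lambda$ is interior to $C_1$, and so it is a local minimum. □

**Proof of Theorem 2.** By Lemma 5(b), it suffices to show that (4) has no solution $(P,\kappa)\ne(0,0)$. Adding a constant to $\sigma$ does not change the set of teachers, so we may do this before applying the lemma. Suppose that a nonzero solution exists. Setting $t=0$ gives

$$-P(s,0)\,\sigma(s)\ge\kappa\delta\,\sigma(s)^2. \tag{B.2}$$

In particular, $P=0$ would force $\kappa=0$. So $P\ne0$.

*Case of two finite limits $\sigma_-\ne\sigma_+$.* Normalize so that $\sigma_-=-\sigma_+$. Then $\sigma$ takes both signs. Let $s^kA(t)$ be the leading term of $P$ as a polynomial in $s$.

If $k=0$, then (B.2) forces $\kappa=0$. If $k\ge1$, we use that the bracket in (4) is bounded in $s$ for fixed $t$. In both cases, dividing (4) by $|s|^k$ and letting $s\to\pm\infty$ gives

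$$A(t)(t-\sigma_+)\ge0,\qquad(-1)^kA(t)(t-\sigma_-)\ge0\qquad\text{for all }t.$$

Multiplying these inequalities shows that $(-1)^k(t-\sigma_+)(t-\sigma_-)\ge0$ outside the finitely many roots of $A$. This is false, because $\sigma_-\ne\sigma_+$.

*Case of $\sigma(s)/s\to1$.* Normalize so that $\sigma(s)\to0$ as $s\to-\infty$. Let $k$ be the total degree of $P$.

Suppose first that $k\le1$. Letting $s\to-\infty$ in (4) at $t=1$ and at $t=-1$ shows that the coefficient of $s$ in $P$ is zero. Letting $s\to+\infty$ in (B.2) then gives $\kappa=0$.

Thus $k\ge2$ or $\kappa=0$. Replace $(s,t)$ by $(\lambda s,\lambda t)$ in (4), divide by $\lambda^{k+1}$, and let $\lambda\to\infty$. The top homogeneous part $H$ of $P$ then satisfies

$$H(s,t)\,(t-\max(s,0))\ge0.$$

Let $\alpha s^{k-j}t^j$, with $\alpha\ne0$, be the term of $H$ with the lowest power of $t$. Taking $s=-1$ and small $t$ of both signs shows that $j$ is odd. Taking $s=1$ and small $t$ of both signs shows that $j$ is even. This is a contradiction. □

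**Proof of Theorem 3.** Statement (iii) implies (i), by taking networks with one hidden neuron.

*(i) implies (ii).* There is a nonzero polynomial $P$ with

$$P(s,t)(t-\sigma(s))\ge0\qquad\text{for all }(s,t). \tag{B.3}$$

Otherwise, Lemma 5(a) would give a bad local minimum for a finitely supported measure. Approximating that measure by empirical measures, Proposition 2(ii) would give a bad local minimum on a training set.

By continuity, removing a squared factor from $P$ preserves (B.3). We may therefore assume that $P$ is square-free. It has positive degree in $t$ by (B.3), so its discriminant in $t$ is a nonzero polynomial in $s$. Hence, for all but finitely many real $s$, the polynomial $P(s,\cdot)$ is nonzero and has only simple roots. It changes sign at each real root, so (B.3) shows that $\sigma(s)$ is its one and only real root.

Let $\varphi$ be meromorphic on $\mathbb C$ and equal to $\sigma$ on an interval. By the identity theorem, $P(s,\varphi(s))=0$ identically. Let $A(s)$ be the leading coefficient of $P$ in $t$. Then $A\varphi$ satisfies a monic equation with polynomial coefficients. It is therefore entire and of polynomial growth, and hence is a polynomial.

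So $\varphi$ is rational. It is real on an interval, and hence on all of $\mathbb R$ away from its poles. Since $\varphi(s)$ is then a real root of $P(s,\cdot)$, we have $\sigma(s)=\varphi(s)$ for all but finitely many real $s$. By continuity, $\varphi$ has no real pole and $\sigma=\varphi$ everywhere.

*(ii) implies (iii).* Write $\sigma=A_0/Q_0$ with polynomials of degree at most $n$ and $Q_0>0$ on $\mathbb R$. If $A$ and $Q$ are polynomials on $\mathbb R^{d_x}$ with $Q>0$, then

$$\sigma(A/Q)=\frac{Q^nA_0(A/Q)}{Q^nQ_0(A/Q)}$$

is again a quotient of polynomials with positive denominator. Affine combinations also preserve this form. By induction on the layers, every network of the given size equals $A^*/Q^*$ with $Q^*>0$, where both degrees are at most some $D_1\ge1$ that depends only on $\sigma$ and the size.

Take the architecture $h=A/Q$. Its parameters are the coefficients of polynomials of degree at most $D_1$, with $Q>0$ on the closure of $\mathcal X$. This parameter set is open and convex, and it contains a representation of every such network. For $g=A^*/Q^*$, the derivative of $h$ in the direction $(A^*,Q^*)$ is $(Q^*/Q)(g-h)$. The derivative of $L_X$ in this direction is therefore

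$$-\frac2m\sum_{i=1}^m\frac{Q^*(x_i)}{Q(x_i)}\,\big(h(x_i)-g(x_i)\big)^2,$$

which is negative unless the loss is zero. □

## Appendix C. On the assumptions on the input dimension and the teacher

Assumption A1 cannot be dropped. Let $d_x=d_y=1$, let $\sigma$ be the sigmoid, and use the squared loss. Take the four-parameter architecture $h=a\sigma(wx+b)+c$ with $a,w>0$, and write $E=e^{-(wx+b)}$. We use a standard consequence of Rolle's theorem: a nonzero sum $\sum_jA_j(x)e^{\lambda_jx}$, with real polynomials $A_j$ and distinct real $\lambda_j$, has fewer than $\sum_j(1+\deg A_j)$ real zeros, counted with multiplicity.

For any teacher $g$, clearing the positive denominators turns $h-g$ into a sum of at most four exponentials. So $h-g$ either vanishes identically or changes sign at $k\le3$ points.

After multiplication by $(1+E)^2$, the derivatives of $h$ in its parameters span the same space as $1,E,E^2,xE$. Choose a nonzero combination of the first $k+1$ of these functions that vanishes at the $k$ sign changes. These zeros are simple, and there are no others. Up to a global sign, the combination therefore has the sign of $g-h$ wherever $g\ne h$. It gives a descent direction whenever the loss is positive. Hence this architecture has no bad local minimum at any sample size.

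The unknown output layer of the teacher also matters. Suppose that $a=1$ and $c=0$ are known and that $\sigma'>0$. For the model $\sigma(w^\top x+b)$, moving $(w,b)$ toward the teacher's parameters shrinks every nonzero residual. There is then no bad local minimum on noiseless data in any dimension, as observed by Auer, Herbster, and Warmuth (1996). Theorem 1 shows that once the two scalars $a$ and $c$ are unknown, no analytic architecture of fixed size restores this property under Assumptions A1–A3.
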